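# The local convergence rate of the Broyden algorithms in terms of the accuracy of the line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex Broyden class in $n\ge2$ variables, with or without revised search direction. The line search error is $\theta_k=g_{k+1}^Ts_k/g_k^Ts_k$. We assume that the minimizer is nondegenerate, the Hessian is Lipschitz continuous there, the distances from the iterates to the minimizer are summable, and $\sup|\theta_k|<1$.

Over any late stretch of iterations, the ratio of the last gradient norm to the first is bounded below by a multiple of the product of the $|\theta_k|$. Up to an exponential factor of arbitrarily small rate, it is bounded above by the product of the numbers $\max\{|\theta_k|,C\|g_k\|\}$ with the $n-1$ smallest omitted. Hence $n$ searches with errors $O(\|g_k\|)$ square the error, however far apart they are.

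A tolerance $|\theta_k|\le\psi(\|g_k\|)$, with $\psi$ positive, nondecreasing and tending to zero at zero, guarantees $n$-step second-order convergence if and only if $\psi(t)=O(t)$. If $\theta_k=O(\|g_k\|^\gamma)$ with $\gamma>0$ fixed, the least R-order $\rho$ satisfies $\rho^n\sim\min\{2\gamma,1\}\,n/\ln n$ as $n\to\infty$. In this sense square-root accuracy is as good as exact line search, and no smaller exponent is.

*MSC:* 90C30; 90C53

*Keywords:* DFP algorithm; BFGS algorithm; Line search; Convergence rate; R-order

## 1. Introduction

A variable metric algorithm learns the curvature of the objective function from its own steps. An error in the line search therefore does two kinds of harm. It leaves a part of the gradient behind, and it spoils the conjugacy on which the later matrices depend. How fast does the algorithm converge when its searches have a given accuracy?

With exact line search, all Broyden algorithms generate the same points (Dixon [7]). The convergence is superlinear (Powell [12]) and $n$-step second order (Burmeister [2]). When the steps are uniformly linearly independent, Schuller [17] obtained the R-order given by $\tau^n=\tau^{n-1}+1$. Examples that limit the rates to be expected are given by Powell [14], Yuan [20], Liu, Li and Wen [11], and Xu and Hu [19].

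Without exact line search, superlinear convergence is known from Dennis and Moré [6] and Byrd, Nocedal and Yuan [4]. For unit steps there are explicit bounds of the form $(C/k)^{k/2}$ [10,16]. Stoer [18] and Baptist and Stoer [1] showed that $n$-step second-order convergence, and so the R-order $2^{1/n}$, survives when the relative error of every search is of the order of the gradient. Termination on quadratics when only some searches are exact was studied by Powell [13].

Pu and Tian [15] revised the search direction in order to obtain global convergence for nonconvex functions. In their Theorem 5.3 and Remark 5.2 they stated, without proof, that the revised algorithms are $n$-step second-order convergent under a tolerance depending on the gradient. This raises three questions. Which tolerances give that property? What is left of it if only a few searches are accurate? What R-order does a weaker tolerance give?

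We consider the algorithms

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad -d_k=H_kg_k+\|Q_kH_kg_k\|R_kg_k, \tag{1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T. \tag{2}$$

Here $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $v_k=y_k/s_k^Ty_k-B_ks_k/s_k^TB_ks_k$, $H_k=B_k^{-1}$, $\alpha_k>0$ and $\phi_k\in[0,1]$. The matrix $B_0$ is positive definite, and $Q_k,R_k$ are positive semidefinite and uniformly bounded. The choices $\phi_k=0$ and $\phi_k=1$ give BFGS and DFP. We call the algorithm *unrevised* if $R_k=0$.

The *error* of the $k$th search is

$$\theta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}. \tag{3}$$

It vanishes for an exact search. The strong Wolfe conditions give $\sup|\theta_k|<1$, which keeps $B_k$ positive definite.

We show that the numbers $\theta_k$ act like the forcing terms of an inexact Newton method [5], except that $n-1$ of them may be lost. This is so although $\theta_k$ measures only one component of the new gradient. No linear independence of the steps is assumed. The main tool is an exact recurrence for the vector $\operatorname{adj}(B_k-zI)g_k$ with complex $z$.

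Section 2 analyses a single iteration and states the assumptions used throughout. Section 3 bounds the rate for arbitrary errors. Section 4 shows that the sufficient condition of Stoer for $n$-step second-order convergence is also necessary. Section 5 treats the R-order, and Section 6 discusses the results. Norms are Euclidean, and $\operatorname{adj}$ denotes the adjugate.

## 2. Some results for a single iteration

We assume:

1. $n\ge2$. The function $f$ is twice continuously differentiable near a stationary point $x_*$. Its Hessian $G$ is positive definite at $x_*$, and $\|G(x)-G(x_*)\|\le L\|x-x_*\|$ near $x_*$.
2. The run is infinite, $g_k\neq0$, $|\theta_k|\le\bar\theta<1$, and $\sum_k\|x_k-x_*\|<\infty$.

Such a run is called *regular*. Summability is the usual hypothesis of the local theory [6]. For example, it holds for the unrevised algorithms with $\sup\phi_k<1$ and Wolfe searches on uniformly convex functions [4].

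After an affine change of variables we may take $x_*=0$ and $G(0)=I$. This preserves (2) and (3). Of (1) we need only $d_k=-H_kg_k+O(\|g_k\|\|H_kg_k\|)$, which is also preserved. We put $\epsilon_k=\|g_k\|$, which is comparable to $\|x_k\|$, and write $B-z$ for $B-zI$. The positive constants $c,C$ may depend on $n$ and on the run, but not on the iteration.

Consider an unrevised iteration on $f=\frac12\|x\|^2$, where $y=s$. Let $u=s/\|s\|$, and use blocks corresponding to $\mathbb Ru\oplus u^\perp$. Since $g$ is a multiple $hBu$ of $Bu$, the iteration maps

$$B=\begin{pmatrix}\beta&w^T\\ w&A\end{pmatrix},\qquad g=h\begin{pmatrix}\beta\\ w\end{pmatrix} \tag{4}$$

to

$$\tilde B=\begin{pmatrix}1&0\\0&\tilde A\end{pmatrix},\qquad \tilde g=h\begin{pmatrix}\theta\beta\\ w\end{pmatrix},\qquad \tilde A=A-\frac{1-\phi}{\beta}ww^T. \tag{5}$$

We call (4)–(5) a *model step*.

**Lemma 2.1.** *For $z\in\mathbb C$ put $\Delta=\det(A-z)$, $p=\operatorname{adj}(A-z)w$, $\nu=w^Tp$ and $\tilde\Delta=\det(\tilde A-z)$. Then $\beta\tilde\Delta=\beta\Delta-\nu+\phi\nu$, and*

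$$\det(B-z)=(\beta-z)\Delta-\nu,\qquad \det(\tilde B-z)=(1-z)\tilde\Delta, \tag{6}$$

$$\operatorname{adj}(B-z)g=h\begin{pmatrix}\beta\Delta-\nu\\-zp\end{pmatrix},\qquad \operatorname{adj}(\tilde B-z)\tilde g=h\begin{pmatrix}\theta\beta\tilde\Delta\\(1-z)p\end{pmatrix}, \tag{7}$$

$$g^T\operatorname{adj}(B-z)g=h^2\left[z^2\Delta+(\beta+z)\det(B-z)\right]. \tag{8}$$

**Proof.** All the identities are polynomial, so we may take $z$ nonreal. The formula for $\tilde\Delta$ and (6) are the usual rank-one and bordered determinant formulas.

Multiplication by $B-z$ verifies $\operatorname{adj}(B-z)u=(\Delta,-p)$. Since $g=h(B-z)u+hzu$, this gives the first part of (7). Next, $(\tilde A-z)p=\tilde\Delta w$, so $\operatorname{adj}(\tilde A-z)w=p$. This gives the second part. Eq. (8) follows from (4), (6) and (7). □

**Lemma 2.2.** *Along a regular run, $B_k$ and $H_k$ are bounded. For each large $k$ there is a model step $(B,g)\mapsto(\tilde B,\tilde g)$, with parameters $\theta_k,\phi_k$, such that*

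$$B=B_k+O(\epsilon_k),\quad g=g_k+O(\epsilon_k^2),\quad \tilde B=B_{k+1}+O(\epsilon_k),\quad \tilde g=g_{k+1}. \tag{9}$$

*If $w_k$ is its vector $w$, then $\sum\|w_k\|^2<\infty$. Moreover $\epsilon_{k+1}\le(1-c)\epsilon_k$ for large $k$.*

**Proof.** In (5), $\tilde A$ is a convex combination of a principal block and a Schur complement of $B$. So if the spectrum of $B$ lies in $[1/\kappa,\kappa]$, that of $\tilde B$ does too (Fletcher [8]).

Now $y_k=G_ks_k$, where $G_k$ is the mean Hessian over the step, and the numbers $\sigma_k=\|G_k-I\|$ are summable. Apply the preceding remark in coordinates in which $G_k$ is the identity. It shows that $\max\{\|B_k\|,\|H_k\|\}$ grows at step $k$ by at most the factor $(1-\sigma_k)^{-2}$. Hence the matrices are bounded.

Let $u=s_k/\|s_k\|$ and $P=I-uu^T$. As $d_k=-H_kg_k+O(\epsilon_k^2)$, we have $-u^Tg_k\ge c\epsilon_k$. The identity $\|s_k\|\,u^TG_ku=-(1-\theta_k)u^Tg_k$ shows that $\|s_k\|$ is comparable to $\epsilon_k$. Thus $y_k=s_k+O(\epsilon_k^2)$. Put

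$$\beta=u^TB_ku,\qquad h=u^Tg_k/\beta,\qquad w=Pg_{k+1}/h.$$

Since $g_k=-\|d_k\|B_ku+O(\epsilon_k^2)$, we get $w=PB_ku+O(\epsilon_k)$. Let $B$ be $B_k$ with its off-diagonal block replaced by $w$, and let $g=hBu$. Then $\tilde g=g_{k+1}$ by (3). The rest of (9) follows because (2) is a smooth function of $B_k$, $u$ and $y_k/\|s_k\|$. Also

$$\epsilon_{k+1}^2=\|g\|^2-(1-\theta_k^2)(u^Tg_k)^2,$$

which gives the contraction.

Finally we use the convex function $\Psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [3]. For $\phi=0$ and $\phi=1$, the difference $\Psi(\tilde B)-\Psi(B)$ equals, respectively,

$$1-\beta+\ln\beta-\|w\|^2/\beta\qquad\text{and}\qquad 1-\beta+\ln(\beta-w^TA^{-1}w).$$

Both are at most $-c\|w\|^2$. By convexity and (9), $\Psi(B_{k+1})\le\Psi(B_k)-c\|w_k\|^2+C\epsilon_k$. Summation completes the proof. □

For the examples we need the Krylov determinant $K(B,g)=|\det(g,Bg,\dots,B^{n-1}g)|$.

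**Lemma 2.3.** *Apply an unrevised algorithm to $\frac12\|x\|^2$, and suppose $K(B_k,g_k)\ne0$. Then, whatever the step lengths,*

$$\epsilon_k\epsilon_{k+1}\cdots\epsilon_{k+n-1}\ge c\,K(B_k,g_k),$$

*where $c$ depends only on $n$ and on bounds for $B_k$ and $H_k$.*

**Proof.** Write $H=H_k$, $g=g_k$ and $\mathcal L_j=\operatorname{span}\{Hg,\dots,H^jg\}$. The range of $H_{i+1}-H_i$ lies in $\operatorname{span}\{s_i,H_is_i\}$. By induction on $j$, therefore, $g_{k+j}\in g+\mathcal L_j$ and the range of $H_{k+j}-H$ lies in $\mathcal L_{j+1}$.

Let $V_j$ be the volume spanned by $g,Hg,\dots,H^{j-1}g$, with $V_0=1$. For $j<n$,

$$\epsilon_{k+j}\ge\operatorname{dist}(g,\mathcal L_j)\ge \frac{V_{j+1}}{\|H\|^jV_j}.$$

Multiply these inequalities and use $V_n=(\det H)^{n-1}K(B_k,g)$. □

## 3. The rate of convergence for arbitrary line search errors

Let $0<\omega\le1$ and $z=1+\mathrm i\omega$. For real symmetric $B$ and real $g\neq0$, define

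$$X=\|\operatorname{adj}(B-z)g\|,\qquad Y=|g^T\operatorname{adj}(B-z)g|+\|g\|^2|\det(B-z)|.$$

We write $X_k(\omega)$ and $Y_k(\omega)$ for their values at $(B_k,g_k)$.

**Lemma 3.1.** *Let $B$ range over a bounded set. Then $X$ and $Y$ are nondecreasing in $\omega$, and*

$$\omega^{n-1}\|g\|\le X\le C\|g\|,\qquad \omega^{n-1}\|g\|^2\le Y\le C\|g\|^2. \tag{10}$$

*Let $0\le\mu\le1$. A symmetric change of $B$ of norm at most $\mu\omega$, together with a change of $g$ of norm at most $\mu\omega\|g\|$, increases $X$ and $Y$ by at most the factor $1+C\mu$.*

**Proof.** Let $\lambda_i$ be the eigenvalues of $B$, and let $g^{(i)}$ be the components of $g$ in an orthonormal eigenbasis. Then

$$X^2=\sum_i(g^{(i)})^2\prod_{j\ne i}\left((\lambda_j-1)^2+\omega^2\right).$$

Also $g^T\operatorname{adj}(B-z)g=\|g\|^2\det(B^\perp-z)$, where $B^\perp$ is the compression of $B$ to $g^\perp$. These formulas give the monotonicity and (10).

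The resolvent of a real symmetric matrix at $z$ has norm at most $1/\omega$. So the change of $B$ increases $D=|\det(B-z)|$ and $|\det(B^\perp-z)|$ by at most the factor $(1+\mu)^n$. By the resolvent identity, it increases $\|(B-z)^{-1}g\|$ by at most the factor $1+\mu$.

For the change of $g$ we use $\|\operatorname{adj}(B-z)\|\le D/\omega$. It shows that $X$ changes by at most $\mu D\|g\|\le\mu\|B-z\|X$, and that each term of $Y$ changes by at most $3\mu D\|g\|^2$. □

**Lemma 3.2.** *For a regular run and any $\eta>0$, there are $M$, $C$ and $k_0$ such that, for $k\ge k_0$ and $M\epsilon_k\le\omega\le1$,*

$$X_{k+1}(\omega)\le(1+\eta)\max\{|\theta_k|,\omega\}\,X_k(\omega), \tag{11}$$

$$Y_{k+1}(\omega)\le C\max\{\theta_k^2,\omega\}\,Y_k(\omega), \tag{12}$$

$$X_{k+1}(\omega)\le C\,Y_k(\omega)/\epsilon_k. \tag{13}$$

**Proof.** Consider first the model step of Lemma 2.2. Let $X,Y$ and $\tilde X,\tilde Y$ be the values before and after it. Since $|z|\ge1$, the first part of (7) gives $|h|\,\|(\beta\Delta-\nu,p)\|\le X$ and $|h\nu|\le\|w\|X$. The second part then gives

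$$\tilde X\le(1+\phi\|w\|)\max\{|\theta|,\omega\}X. \tag{14}$$

The number $|h|$ is comparable to $\|g\|$. Eqs. (8) and (6) show in turn that $h^2|\Delta|$, $h^2|\nu|$ and $h^2|\tilde\Delta|$ are at most $CY$. By (6) and (7),

$$\tilde Y=h^2\left|\theta^2\beta^2\tilde\Delta+(1-z)\nu\right|+\omega\|\tilde g\|^2|\tilde\Delta|\le C\max\{\theta^2,\omega\}Y.$$

Also $\omega X\le\|g\|\,|\det(B-z)|\le Y/\|g\|$. Hence

$$\tilde X\le\beta|h\tilde\Delta|+\omega X\le CY/\|g\|.$$

By (9) and Lemma 3.1, passing to the actual iteration costs a factor $1+O(1/M)$. Since $w_k\to0$, the lemma follows for large $M$ and $k_0$. □

Below, $\prod^*$ denotes a product from which the $n-1$ smallest factors are omitted.

**Theorem 3.1.** *For a regular run and any $\eta>0$, there are $C$ and $k_0$ such that, whenever $k_0\le l\le k-n$,*

$$\frac1C\prod_{l\le j<k}|\theta_j|\ \le\ \frac{\|g_k\|}{\|g_l\|}\ \le\ C(1+\eta)^{k-l}\,{\prod_{l\le j<k}}^{\!*}\max\{|\theta_j|,\,C\|g_j\|\}. \tag{15}$$

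**Proof.** By (4), (5) and (9),

$$\epsilon_{j+1}\ge|\theta_jh\beta|\ge|\theta_j|\,\epsilon_j\left(1-C\|w_j\|^2-C\epsilon_j\right).$$

The corrections are summable, and the lower bound follows.

For the upper bound, take $k_0$ so large that $M\epsilon_j\le1$ and $\epsilon_j$ decreases for $j\ge k_0$. Fix $\omega\in(0,1]$. The numbers

$$\omega_j=\max\{\omega,M\epsilon_j\} \tag{16}$$

are nonincreasing. By monotonicity and (11),

$$X_{j+1}(\omega_{j+1})\le(1+\eta)\max\{|\theta_j|,M\epsilon_j,\omega\}X_j(\omega_j).$$

Together with (10), this gives

$$\omega^{n-1}\epsilon_k\le C\epsilon_l(1+\eta)^{k-l}\prod_{l\le j<k}\max\{|\theta_j|,M\epsilon_j,\omega\}. \tag{17}$$

Choose $\omega$ to be the $n$th smallest of the numbers $\max\{|\theta_j|,M\epsilon_j\}$. Then the $n-1$ smallest factors equal $\omega$ and cancel against the left side. □

By Lemma 2.3, the number $n-1$ of omitted factors cannot be reduced in a bound that is uniform over starting points of small norm.

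**Corollary 3.1.** *For a regular run there are $C$ and $k_0$ with the following property. If $l\ge k_0$, and $|\theta_j|\le\theta$ for at least $n$ indices $j\in[l,k)$, then*

$$\|g_k\|\le C\max\{\theta,\|g_l\|\}\,\|g_l\|.$$

*The constant does not depend on $\theta$, on $k-l$, or on the positions of these indices.*

**Proof.** Choose $\eta$ with $(1+\eta)\bar\theta\le1$. For large $k_0$, each factor in (15) is at most $1/(1+\eta)$. At least one of the $n$ given indices is retained in $\prod^*$. □

**Remark 3.1.** For the unrevised BFGS algorithm on $\frac12\|x\|^2$, (14) holds with $\phi=0$ at every iteration. So, from any start, for any steps with $|\theta_j|<1$ and any $k\ge n$,

$$\|g_k\|\le\left(1+\|B_0-I\|^2\right)^{(n-1)/2}\|g_0\|\ {\prod_{j<k}}^{*}|\theta_j|.$$

## 4. The $n$-step second-order convergence

In this section $\psi:(0,\infty)\to(0,\bar\theta]$ is nondecreasing, $\psi(t)\to0$ as $t\to0$, and the line search satisfies

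$$|\theta_k|\le\psi(\|g_k\|). \tag{18}$$

**Theorem 4.1.** (i) *If $\psi(t)=O(t)$ as $t\to0$, then every regular run satisfying (18) has*

$$\|x_{k+n}-x_*\|=O(\|x_k-x_*\|^2). \tag{19}$$

(ii) *Otherwise, for every sequence $\{\phi_k\}$ in $[0,1]$, there are a uniformly convex $C^\infty$ function and a regular run of the unrevised algorithm that satisfies (18) but not (19). This run takes $\alpha_k=1$ whenever the unit step satisfies (18).*

**Proof.** Part (i) is a case of Corollary 3.1. For (ii) we join cycles of $n+1$ iterations, each on its own quadratic. Let $\Lambda=\operatorname{diag}(1,\dots,n)$ and $e=n^{-1/2}(1,\dots,1)^T$.

*One cycle.* Fix $\delta>0$ and the update parameters of the cycle. Let $q(x)=\frac12(x-\bar x)^T\Gamma(x-\bar x)$, and make $n-1$ exact searches on $q$, starting from the point $te$ and a matrix $B$. Denote the points by $\xi_0,\dots,\xi_{n-1}$, and the matrices and directions at these points by $B_j$ and $d_j$. Put $\beta_j=d_j^TB_jd_j/\|d_j\|^2$.

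We claim that there is $b\in(0,1)$ such that, for every $t>0$, the conditions

$$\|B-I-\delta\Lambda\|\le b,\qquad\|\Gamma-I\|\le b,\qquad\|\bar x\|\le bt \tag{20}$$

imply, for $0\le j<n$,

$$\beta_j\ge1+3b,\qquad \|\xi_j\|,\ \|\xi_j-\bar x\|,\ \|\nabla q(\xi_j)\|,\ \|d_j\|\in(2bt,2t). \tag{21}$$

By homogeneity and continuity, it suffices to consider $t=1$, $B=I+\delta\Lambda$, $\Gamma=I$, $\bar x=0$, and to show that $\beta_j>1$ and that the norms lie in $(0,1]$.

In that case the gradients are nonzero by Lemma 2.3, and their norms decrease. By induction from (5), $B_j-I$ vanishes on the span of the earlier steps and is positive definite on its orthogonal complement. The induction uses $(1-\phi)/\beta<1/(\beta-1)$. The complement contains the gradient and $d_j$. Hence $\beta_j>1$ and $\|d_j\|\le1$, which proves the claim.

A further exact search would reach $\bar x$ and produce the matrix $\Gamma$, by the quadratic termination theorem [9, Section 3.4]. Instead we make a step with error $\vartheta\in(0,1)$, to

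$$\xi_n=\bar x+\vartheta(\xi_{n-1}-\bar x).$$

On a quadratic the update does not depend on the step length, so the new matrix is still $\Gamma$. A unit step from $\xi_n$ then reaches $\bar x$ and ends the cycle.

*Choice of the scales.* We choose $\delta_0=1,t_1,\delta_1,t_2,\dots$ in this order. Put $\Gamma_m=I+\delta_m\Lambda$, and let $q_m$ be the quadratic with Hessian $\Gamma_m$ and minimizer $t_{m+1}e$. Let $b_m$ be the constant $b$ belonging to $\delta_{m-1}$ and the update parameters of cycle $m$.

Since $\limsup_{t\to0}\psi(t)/t=\infty$, there are arbitrarily small $t_m$ with

$$\psi(2t_m)<b_m/2,\qquad b_m\psi(b_mt_m)\ge m\,t_m. \tag{22}$$

Put $\vartheta_m=\psi(b_mt_m)$ and $r_m=b_m\vartheta_mt_m$. Let $\chi_m$ be a smooth function equal to $1$ for $r_m\le\|x\|\le2t_m$ and supported in $r_m/2\le\|x\|\le3t_m$. We take first $\delta_m$, and then $t_{m+1}$, so small that:

* **(a)** $n\delta_m\le b_m$ and $t_{m+1}\le r_m\min\{1/10,\psi(r_m)\}$.
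* **(b)** The derivatives of $\chi_m\cdot(q_m-\frac12\|x\|^2)$ of orders $0,\dots,m+2$ have norms at most $2^{-m}\min\{b_1,\dots,b_m\}$.
* **(c)** Updating $\Gamma_m$ by (2), with $\|s\|\ge2r_m$ and $\|y-\Gamma_ms\|\le2t_{m+1}$, changes it by at most $b_{m+1}$.

Condition (b) holds once both $\delta_m$ and $t_{m+1}$ are below a bound determined by $\chi_m$ and $b_1,\dots,b_m$. Condition (c) can be met because (2) is continuous, is homogeneous in $(s,y)$, and leaves $B$ unchanged when $y=Bs$.

Define

$$f(x)=\tfrac12\|x\|^2+\sum_{m\ge1}\chi_m(x)\left(q_m(x)-\tfrac12\|x\|^2\right).$$

The supports are disjoint. So $f\in C^\infty$, $\|G(x)-I\|\le1/2$, and the minimizer is $0$. On the ball $\|x\|\le4t_m$ we have $\|G(x)-I\|\le b_m$.

*The run.* Start from $t_1e$ and $\Gamma_0$. Suppose that cycle $m$ starts at $t_me$ with a matrix within $b_m$ of $\Gamma_{m-1}$, and use the error $\vartheta_m$ in its $n$th step. Then (20) holds. By (21) and (a), the points $\xi_0,\dots,\xi_n$ lie in $r_m<\|x\|<2t_m$, where $f=q_m$. The first $n$ steps satisfy (18).

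At each of these $n$ steps, the unit step would have the error

$$1-\frac{d_j^T\bar Gd_j}{d_j^TB_jd_j}\ge1-\frac{1+b_m}{1+3b_m}\ge\frac{b_m}2>\psi(2t_m),$$

where $\bar G$ is a mean Hessian in the ball $\|x\|\le4t_m$. So the unit step violates (18).

The last step is a unit step of length at least $2r_m$, taken from a point where the gradient norm is at least $2r_m$. It ends at $t_{m+1}e$, where the gradient norm is at most $2t_{m+1}$. Its error is therefore at most $t_{m+1}/r_m\le\psi(r_m)$ in modulus, and (18) holds. By (c), the new matrix is within $b_{m+1}$ of $\Gamma_m$. This completes the induction.

The run is regular because $\sum t_m<\infty$. At the first index $k$ of cycle $m$, (22) gives

$$\|x_{k+n}\|/\|x_k\|^2\ge r_m/t_m^2\ge m.\qquad\square$$

**Remark 4.1.** The tolerance for Theorem 5.3 of [15] is printed as $\theta_0\min\{1,\|g_k\|^{-1}\}$, which is constant near the solution. If the exponent $-1$ is read as $1$, part (i) proves $n$-step second-order convergence for regular runs of all the revised Broyden algorithms. By part (ii), no exponent in $(0,1)$ would do for the unrevised ones.

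## 5. The R-order of the algorithms

The R-order of a run is $\liminf_k|\ln\|x_k-x_*\||^{1/k}$. For $\gamma>0$, let $\rho_n(\gamma)$ be the infimum of the R-orders of all regular runs in $n$ variables with $\theta_k=O(\|g_k\|^\gamma)$. Let $\tau(m,a)$ and $\sigma_n(\gamma)$ be the roots greater than $1$ of

$$\tau^{m-1}(\tau-1)=a,\qquad(\sigma-1)(\sigma^n+1)=\gamma(\sigma+1). \tag{23}$$

Thus $\tau(n,1)$ is Schuller's order.

**Lemma 5.1.** *Let $1>\epsilon_0\ge\epsilon_1\ge\cdots$ be positive and tend to zero. Let $a>0$, and let $m$ be a positive integer. Suppose that, for all $k$ and all $\omega\in(0,1]$,*

$$\epsilon_k\le C^{k+1}\omega^{1-m}\prod_{j<k}\max\{\epsilon_j^a,\omega\}. \tag{24}$$

*Then $\liminf|\ln\epsilon_k|^{1/k}\ge\tau(m,a)$.*

**Proof.** Take $\omega=\epsilon_{k-m}^a$, and put $\ell_k=-\ln\epsilon_k-(\ln C)/a$. Then

$$\ell_k\ge a\sum_{j\le k-m}\ell_j-C'.$$

Since $\ell_k\to\infty$, there is $k_1$ such that $\ell_k\ge1+a\sum_{k_1\le j\le k-m}\ell_j$ for all $k\ge k_1$. Induction and (23) give $\ell_k\ge\tau(m,a)^{k-k_1-m+1}$. □

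The next theorem shows that a search error eventually counts with its square.

**Theorem 5.1.** *Let $0<\gamma\le1$ and $\gamma'=\min\{2\gamma,1\}$. Every regular run with $\theta_k=O(\|g_k\|^\gamma)$ has R-order at least*

$$\max\left\{\tau(n,\gamma),\ \tau\left(n+1+\lceil1/\gamma\rceil,\ \gamma'\right)\right\}.$$

**Proof.** Renumber the iterations so that $\epsilon_0<1$ and the estimates of Section 3 hold from $k=0$. Eq. (17) gives (24) with $m=n$ and $a=\gamma$. This proves the first bound. For the second, it suffices to show that

$$\omega^{n+1/\gamma}\epsilon_k\le C^{k+1}\prod_{j<k}\max\{\epsilon_j^{\gamma'},\omega\}. \tag{25}$$

If $\epsilon_0^\gamma\le\omega$, this follows from (17). Otherwise let $i\le k$ be the last index with $\epsilon_i^\gamma>\omega$, so that $\epsilon_i>\omega^{1/\gamma}$. With $\omega_j$ as in (16), monotonicity and (12) give

$$Y_i(\omega_i)\le C^{i+1}\prod_{j<i}\max\{\epsilon_j^{\gamma'},\omega\}. \tag{26}$$

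If $i=k$, then $Y_k(\omega_k)\ge\omega^{n-1}\epsilon_k^2\ge\omega^{n-1+1/\gamma}\epsilon_k$, and (25) follows.

If $i<k$, apply (13) at step $i$ and (11) at the later steps. At those steps $\max\{|\theta_j|,\omega_j\}\le C\omega$. Hence

$$\omega^{n-1}\epsilon_k\le X_k(\omega_k)\le C^{k-i}\,\omega^{k-i-1}\,Y_i(\omega_i)/\epsilon_i .$$

Multiply by $\omega^{1+1/\gamma}$ and use (26). This gives (25). □

We now show that the factor $2$ cannot be improved, even on a quadratic.

**Theorem 5.2.** *Apply an unrevised algorithm to $\frac12\|x\|^2$, with $B_0-I$ positive definite, $K(B_0,g_0)\ne0$ and $\|g_0\|<1$. If $c\|g_k\|^\gamma\le|\theta_k|\le\bar\theta$ for all $k$, then the R-order is at most $\sigma_n(\gamma)$.*

**Proof.** Every iteration is a model step. The matrices are uniformly bounded, together with their inverses, and the gradient norms decrease geometrically. We use Lemma 2.1 with $z=1$. Put

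$$S_k=g_k^T\operatorname{adj}(B_k-I)g_k,\qquad K_k=K(B_k,g_k).$$

By (7), $S_{k+1}=h^2\theta_k^2\beta^2\tilde\Delta$. At the first step $\tilde A-I$ is positive definite, so $\tilde\Delta>0$ and $S_1\ne0$.

For $k\ge1$ the matrix $B_k-I$ is singular. Then (6) and (8) give $\nu=(\beta-1)\Delta$ and $S_k=h^2\Delta$. Hence $\beta\tilde\Delta=(1-\phi_k+\phi_k\beta)\Delta$, and

$$S_{k+1}=\beta(1-\phi_k+\phi_k\beta)\,\theta_k^2S_k. \tag{27}$$

Next, column operations show that $K(B,u)=K(A,w)=K(\tilde A,w)$. Since $g=hBu$, we have $K_k=|h|^n\det B_k\,K(A,w)$. A Krylov determinant is unchanged when $I$ is subtracted from the matrix, so (5) gives $K_{k+1}=|h|^n|\theta_k\beta\tilde\Delta|\,K(A,w)$. Thus

$$K_{k+1}=|\theta_k\beta\tilde\Delta|\,K_k/\det B_k. \tag{28}$$

For $k\ge1$, $|\tilde\Delta|$ is comparable to $|S_k|/\epsilon_k^2$. Eqs. (27) and (28) therefore imply

$$K_{k+1}/K_k\ge c^{k+1}|\theta_k|\,\epsilon_k^{-2}\prod_{j<k}\theta_j^2.$$

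Put $a_k=-\ln\epsilon_k>0$. Take logarithms, sum, and apply Lemma 2.3. We obtain

$$\sum_{j=k}^{k+n-1}a_j+\sum_{i<k}\left[2-\gamma(2(k-i)-1)\right]a_i\le C(k+1)^2.$$

Define $c_r=1$ for $0\le r<n$, and $c_{n-1+d}=2-\gamma(2d-1)$ for $d\ge1$. After enlarging $C$, we have

$$\sum_{r=0}^Nc_ra_{N-r}\le C(N+1)^2\qquad\text{for all }N\ge0. \tag{29}$$

For $\tau>\sigma_n(\gamma)$,

$$\sum_{r\ge0}c_r\tau^{-r}=\frac{(\tau-1)(\tau^n+1)-\gamma(\tau+1)}{\tau^{n-1}(\tau-1)^2}>0.$$

The $c_r$ change sign only once, from positive to negative. So all partial sums of this series exceed a positive constant.

Multiply (29) by $\tau^{-N}$ and sum over $N\le N_1$. It follows that $\sum_{j\le N_1}a_j\tau^{-j}$ is bounded independently of $N_1$. Hence $a_j=O(\tau^j)$ for every $\tau>\sigma_n(\gamma)$. □

To compare with exact line search we need one more example. Prescribing gradients and then interpolating them is a familiar device for such examples [11,20].

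**Lemma 5.2.** *There are a uniformly convex function with Lipschitz Hessian and a regular run of the unrevised algorithms, with $\theta_k=0$ for all $k$, whose R-order is at most $\tau(n,1)$.*

**Proof.** By Dixon's theorem [7] it suffices to consider BFGS. Take a small $\varepsilon>0$. Put $\pi_0=1$ and $\mu_0=b_0=\dots=b_{n-2}=\varepsilon$, and define

$$\pi_{k+1}=1-b_k^2/\pi_k,\qquad\mu_{k+1}=\mu_kb_k/\pi_k,\qquad b_{k+n-1}=\mu_k.$$

By induction, $1/2\le\pi_k\le1$, $b_k\le\varepsilon$ and $\mu_{k+1}\le2\varepsilon\mu_k$. Let $T_k$ be the symmetric tridiagonal matrix with diagonal $(\pi_k,1,\dots,1)$ and off-diagonal $(-b_k,\dots,-b_{k+n-2})$.

Let $U_0=I$. If $U_k=(u_1,\dots,u_n)$, put

$$U_{k+1}=\left(u_2+(b_k/\pi_k)u_1,\ u_3,\dots,u_n,\ u_1/\sqrt{\pi_k}\right).$$

Since $\sum b_k=O(\varepsilon)$, each $U_k$ is within $O(\varepsilon)$ of an orthogonal matrix. Define $H_k$, $g_k$, $G_k$, $s_k$ and $y_k$ by

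$$H_k=U_kU_k^T,\quad U_k^Tg_k=(\mu_k,0,\dots,0)^T,\quad U_k^TG_kU_k=T_k,\quad s_k=-H_kg_k/\pi_k,\quad y_k=G_ks_k.$$

Then $s_k=-(\mu_k/\pi_k)u_1$ and $U_k^T(g_k+y_k)=(0,\mu_{k+1},0,\dots,0)^T$. Thus $g_k+y_k=g_{k+1}$ and $g_{k+1}^Ts_k=0$. The inverse BFGS formula is

$$H\mapsto\left(I-\frac{sy^T}{s^Ty}\right)H\left(I-\frac{ys^T}{s^Ty}\right)+\frac{ss^T}{s^Ty}.$$

Applying its first factor to the columns of $U_k$ shows that it maps $H_k$ to $H_{k+1}$.

The matrix $U_{k+1}^TG_kU_{k+1}$ is $T_{k+1}$ with the last off-diagonal entry $-\mu_k$ replaced by zero. Hence $G_k$ converges to a matrix $G_*=I+O(\varepsilon)$, and $G_k-G_*=O(\mu_k)$.

Put $x_k=-\sum_{j\ge k}s_j$. Then $\|x_k\|=\mu_k(1+O(\varepsilon))$, and

$$e_k:=g_k-G_*x_k=-\sum_{j\ge k}(G_j-G_*)s_j=O(\mu_k^2).$$

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. Define

$$f(x)=\tfrac12x^TG_*x+\sum_k\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)e_k^T(x-x_k).$$

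The supports are disjoint. The $k$th term has second derivatives $O(\mu_k)$ and third derivatives $O(1)$. So $f$ is uniformly convex, its Hessian is Lipschitz continuous, and $\nabla f(x_k)=g_k$. Finally $\mu_{k+n}\ge\mu_{k+n-1}\mu_k$, which gives $-\ln\mu_k=O(\tau(n,1)^k)$. □

**Theorem 5.3.** *Let $\gamma>0$ and $\gamma'=\min\{2\gamma,1\}$. For every $n\ge2$,*

$$\tau\left(n+1+\lceil1/\gamma\rceil,\ \gamma'\right)\ \le\ \rho_n(\gamma)\ \le\ \min\{\sigma_n(\gamma),\tau(n,1)\}\ \le\ \tau(n,\gamma'). \tag{30}$$

*If $\gamma\ge1$, then $\rho_n(\gamma)=\tau(n,1)$. For fixed $\gamma$,*

$$\rho_n(\gamma)^n\sim\min\{2\gamma,1\}\,\frac n{\ln n}\qquad(n\to\infty). \tag{31}$$

*These statements remain true if the infimum is restricted to the unrevised algorithm with any one sequence $\{\phi_k\}$ in $[0,1]$.*

**Proof.** The lower bounds come from Theorem 5.1, applied with exponent $1$ when $\gamma>1$. The upper bounds come from Lemma 5.2 and from Theorem 5.2, in which we take $\|g_0\|$ small and $\theta_k=\|g_k\|^\gamma$.

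For $\sigma=\sigma_n(\gamma)$,

$$\sigma^{n-1}(\sigma-1)=\gamma\,\frac{\sigma^n+\sigma^{n-1}}{\sigma^n+1}\le2\gamma.$$

Hence $\sigma\le\tau(n,2\gamma)$, and (30) follows.

Finally write $\tau(m,a)=e^{x/m}$. As $m\to\infty$, (23) gives $xe^x\sim am$, so $\tau(m,a)^m\sim am/\ln m$. Since $\tau(m,a)\to1$, a bounded shift of $m$ does not affect this relation. This proves (31). □

## 6. Discussion

The results separate two thresholds. The $n$-step second-order property requires the tolerance $O(\|g_k\|)$. The R-order needs only $O(\|g_k\|^{1/2})$, in the sense that

$$\rho_{n+3}(1)\le\rho_n(1/2)\le\rho_n(1).$$

So replacing exact searches by square-root accuracy costs no more than adding three variables. By (31), no fixed number of added variables accounts for the loss when $\gamma<1/2$.

For $n=10$, (30) gives $1.163<\rho_{10}(1/2)<1.178$, while $\rho_{10}(1)\approx1.197$. The order obtained from $n$-step second-order convergence alone is $2^{1/10}\approx1.072$.

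An accurate search is cheap near the solution. Minimizing the parabola determined by $f(x_k)$, $g_k^Td_k$ and $f(x_k+d_k)$ gives $\theta_k=O(\|g_k\|)$, by Taylor's theorem. By Corollary 3.1, doing this once in every $p$ iterations makes a regular run $np$-step second-order convergent.

We have not used a sufficient decrease condition. Along a regular run,

$$f(x_k)-f(x_{k+1})=\left(\tfrac12(1+\theta_k)+O(\epsilon_k)\right)(-g_k^Ts_k).$$

So the examples behind Theorems 4.1 and 5.3 eventually satisfy that condition with any constant below $1/2$.

The analysis is local. It assumes regularity, and its constants depend on the run and on $n$. The runs of Theorem 5.2 are not required to accept the unit step when it is admissible. For $\gamma<1$ we have located $\rho_n(\gamma)$ only up to the shift of dimension in (30). We do not know whether $\rho_n(\gamma)=\sigma_n(\gamma)$ for all $\gamma\le1/2$.

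## References

[1] P. Baptist, J. Stoer, On the relation between quadratic termination and convergence properties of minimization algorithms, Part II, Numer. Math. 28 (1977) 367–391.

[2] W. Burmeister, Die Konvergenzordnung des Fletcher–Powell-Algorithmus, Z. Angew. Math. Mech. 53 (1973) 693–699.

[3] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[4] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[5] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[6] J.E. Dennis, J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, Math. Comput. 28 (1974) 549–560.

[7] L.C.W. Dixon, Variable metric algorithms: necessary and sufficient conditions for identical behavior of nonquadratic functions, J. Optim. Theory Appl. 10 (1972) 34–40.

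[8] R. Fletcher, A new approach to variable metric algorithms, Comput. J. 13 (1970) 317–322.

[9] R. Fletcher, Practical Methods of Optimization, 2nd Edition, Wiley, New York, 1987.

[10] Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, arXiv:2003.13607.

[11] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[12] M.J.D. Powell, On the convergence of the variable metric algorithm, J. Inst. Math. Appl. 7 (1971) 21–36.

[13] M.J.D. Powell, Quadratic termination properties of minimization algorithms I, II, J. Inst. Math. Appl. 10 (1972) 333–357.

[14] M.J.D. Powell, On the rate of convergence of variable metric algorithms for unconstrained optimization, in: Proceedings of the International Congress of Mathematicians, Warsaw, 1983.

[15] D. Pu, W. Tian, The revised DFP algorithm without exact line search, J. Comput. Appl. Math. 154 (2003) 319–339.

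[16] A. Rodomanov, Y. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl. 188 (2021) 744–769.

[17] G. Schuller, On the order of convergence of certain quasi-Newton methods, Numer. Math. 23 (1974) 181–192.

[18] J. Stoer, On the convergence rate of imperfect minimization algorithms in Broyden's β-class, Math. Programming 9 (1975) 313–335.

[19] J. Xu, J. Hu, A counterexample to a three-step convergence bound for BFGS with exact line search, arXiv:2611.02719.

[20] Y. Yuan, On the least Q-order of convergence of variable metric algorithms, IMA J. Numer. Anal. 4 (1984) 233–239.
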